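# Fronts in minimal-time mean field games and stationary Wardrop equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the minimal-time mean field game of Mazanti and Santambrogio in a planar Lipschitz domain, when all agents start from one point, or from points of their choice in an entrance set. The crowd then travels as a front. We let the range of the interaction tend to zero, with the kernel normalized to measure mass per unit length. We prove that the exit times, distributions and fluxes of all equilibria have a common limit, described by a *stationary* continuous Wardrop equilibrium.

The speed is assumed to be a decreasing convex function of the density, bounded away from zero, with concave flux. In addition, either the kernel is positive definite and the speed satisfies an explicit slope bound, or the kernel is exponential and the speed is log-convex. For kernels that are not positive definite, the conclusion fails in a corridor.

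For a point source and an exit through the whole boundary, we deduce an isoperimetric inequality for the limit exit time. We also obtain harmonic measure as an iterated limit of exit distributions in smooth domains.

## 1. Introduction

Minimal-time mean field games (MFGs) were introduced by Mazanti and Santambrogio [19] as a model for crowd motion. Each agent seeks to reach an exit as early as possible, with a speed bounded by a function $g$ of the average density around their position. The theory has since been extended to exit costs [12], state constraints [20] and non-compact spaces [17]. These works keep the averaging kernel fixed. A local interaction is treated in [11] in the presence of diffusion. The related model of [18] is variational, but its agents interact through costs, and no such structure is known for the game of [19].

The starting point of this paper is the last example of [19], where a crowd is released from a point in a disk. In the simulations it spreads along a moving curve, and an explicit equilibrium is given only when the point is the center. The kernel used there has the form $\varepsilon^{-1}\chi(|x|/\varepsilon)$. This is the one-dimensional normalization, so it measures mass per unit length of the curve. We ask which law governs this front when $\varepsilon\to0$.

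A formal argument suggests the answer. The front passes each point $x$ once, at a time $u(x)$. Its mass per unit length at $x$ is therefore the total traffic $|\sigma(x)|$ that ever goes through $x$. If the front moves at speed $g(|\sigma|)$ and the source is $p$, then
$$
\operatorname{div}\sigma=\delta_p,\qquad \nabla u=\frac{1}{g(|\sigma|)}\frac{\sigma}{|\sigma|}.
$$
These are the optimality conditions of Beckmann's problem [5]. They are the Eulerian form [6] of the continuous Wardrop equilibria of Carlier, Jimenez and Santambrogio [8]. A single wave of agents should thus choose its routes as a permanent flow does, although [19] names stationarity as a major difference between the two notions.

This argument assumes that the front is flat and evenly loaded at scale $\varepsilon$. But agents could reduce the density they perceive by wrinkling the front or by forming lanes, and we shall see that some kernels do admit faster equilibria.

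Our main results are the following.

(i) Theorem 5.1 identifies the speed of the limit front.

(ii) Theorem 6.1 states that the exit times, distributions and fluxes of arbitrary equilibria converge to those of the Wardrop equilibrium. These quantities are thus asymptotically unique, and can be computed by convex minimization.

Both results hold in the plane, with walls and obstacles allowed, under Hypotheses 3.1(a)–(c) and one of (d), (e). Section 7 shows that the conclusion fails, with a segment as entrance, whenever the kernel is not positive definite. It also shows that a crowd whose speed is nearly inversely proportional to its density leaves a smooth domain, in the limit and for the exponential kernel, with nearly the exit law of Brownian motion.

The closest earlier results relate Wardrop equilibria to models that are already stationary: congested networks with vanishing mesh [3] and stationary MFGs on networks [1]. See also [2] for stationary MFGs with entrances and exits. On networks with queues, dynamic equilibria are described by arrival times and static flows in [15]. Fronts whose speed depends on the width of ray tubes go back to Whitham [23]. For nonlocal conservation laws, the local limit may fail [9], and exponential kernels play a special role [7]. To our knowledge, no vanishing-range limit had been established for first-order minimal-time MFGs in the plane.

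The paper is organized as follows. Section 2 sets the notations and Section 3 presents the two models. Section 4 contains compactness results and a second variation inequality. Sections 5 and 6 prove the main results, and Section 7 gives examples.

## 2. Notations and preliminary definitions

We write $\mathcal P(X)$ for the probability measures on a compact set $X$, with the Wasserstein distance $W_1$, and $\mathcal H^1$ for length. The Lebesgue decomposition of a scalar or vector measure on $\mathbb R^2$ is written $\sigma=\sigma^a\,dx+\sigma^s$. Besides the coarea formula, we use three classical facts.

**(F1)** A closed subset of a rectangle that separates the top from the bottom contains a continuum meeting both lateral sides. Two points of a continuum of finite length are joined by a simple rectifiable arc inside it [13, Chapter 3]. A path joining the lateral sides meets every path joining the bottom to the top.

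**(F2)** Let $\Omega$ be a bounded Lipschitz domain and $u\in\operatorname{Lip}(\overline\Omega)$. There exist $u_j\in C^1(\mathbb R^2)$ with $u_j\to u$ uniformly on $\overline\Omega$, $\nabla u_j\to\nabla u$ a.e. in $\Omega$, and $\limsup_j\max_{\overline\Omega}|\nabla u_j|\le\|\nabla u\|_\infty$.

**(F3)** Let $H:\mathbb R_+\to\mathbb R_+$ be convex, with $H(0)=0$ and $H(s)/s\to1/\kappa$ at infinity. Then the measure
$$
\mathcal E(\sigma)=H(|\sigma^a|)\,dx+|\sigma^s|/\kappa
$$
satisfies Jensen's inequality: $\mathcal E$ of an average of vector measures is at most the average of their $\mathcal E$. This follows from its dual representation [10, 14].

## 3. The MFG model and its stationary counterpart

Agents move in $X=\overline\Omega$ from an entrance $S$ to an exit $\Gamma$. With $\chi_\varepsilon(r)=\varepsilon^{-1}\chi(r/\varepsilon)$, their maximal speed is
$$
K_\varepsilon(\mu,x)=g\Big(\int_X\chi_\varepsilon(|x-y|)\,\eta_\varepsilon(y)\,d\mu(y)\Big).
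$$

**Hypotheses 3.1.**

(a) $\Omega\subset\mathbb R^2$ is a bounded connected Lipschitz domain, and $S,\Gamma\subset X$ are compact, non-empty and disjoint.

(b) $\chi:\mathbb R\to\mathbb R_+$ is even, Lipschitz, non-increasing on $\mathbb R_+$, and $\int_{\mathbb R}\chi=1$. The function $\eta_\varepsilon\in\operatorname{Lip}(X,[0,1])$ equals $1$ at distance at least $\varepsilon$ from $\Gamma$.

(c) $g\in C^2(\mathbb R_+)$ is convex, $g'<0$, $\kappa:=\inf g>0$, and the flux $s\mapsto sg(s)$ is concave.

(d) The Fourier transform $\widehat\chi$ is non-negative, and $s|g'(s)|<\kappa$ for every $s\geq0$.

(e) $\chi(r)=\frac12e^{-|r|}$ and $\log g$ is convex.

Hypotheses (a)–(c) are assumed throughout, while (d) and (e) are alternatives. For instance, $g(s)=\kappa+(1-\kappa)/(1+s)$ satisfies (c). It is allowed by (d) when $1/5<\kappa<1$, and by (e) for every $\kappa\in(0,1)$. Gaussian and triangular kernels are allowed by (d).

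By (c), the function $s(g(s)-\kappa)$ is concave and non-negative, hence non-decreasing. Therefore
$$
s|g'(s)|\le g(s)-\kappa,\qquad g(s)-\kappa\ge\frac{g(1)-\kappa}{1+s}.\tag{3.1}
$$

Let $\mathcal Q$ be the compact convex set of probability measures on $g(0)$-Lipschitz curves $\mathbb R_+\to X$. For $Q\in\mathcal Q$, let $m_t$ be the law of $\gamma(t)$ and set $k(t,x)=K_\varepsilon(m_t,x)$. A curve is *admissible* if $|\dot\gamma(t)|\le k(t,\gamma(t))$ a.e.

**Definition 3.2.** Let $T$ be the least time at which an admissible curve starting in $S$ at time $0$ can reach $\Gamma$. We call $Q$ an *equilibrium from $S$* if $Q$-a.e. curve is admissible, starts in $S$, reaches $\Gamma$ at time $T$, and then stops.

For $S=\{p\}$, these are exactly the Lagrangian equilibria of [19] with initial condition $\delta_p$.

Let $\varphi_Q(t,x)$ be the minimal time needed to reach $\Gamma$ from $x$ when starting at time $t$. We use the following results of [19], numbered as in its arXiv version.

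**(R1)** The function $k$ is Lipschitz, optimal curves exist, and $\varphi_Q(0,x)$ is Lipschitz in $(Q,x)$ (Propositions 3.6, 4.2, 4.4, 5.4 and Corollary 5.3).

**(R2)** The map $t\mapsto t+\varphi_Q(t,x)$ is strictly increasing (Proposition 4.5).

**(R3)** Suppose that $k$ is Lipschitz and bounded between positive constants, and that the target is the whole boundary of the domain. Then every optimal curve satisfies
$$
\dot\gamma=k(t,\gamma)\,n,\qquad \dot n=-(\xi\cdot\tau)\,\tau .\tag{3.2}
$$
Here $n$ is a Lipschitz unit vector, $\tau=n^\perp$, and $\xi(t)$ is a measurable selection of the spatial component of Clarke's gradient of $k$ at $(t,\gamma(t))$ (Corollary 4.14).

Equilibria from $S$ exist by the argument of [19, Theorem 5.1]. Indeed, by (R1), the set $O(Q)$ of curves described in Definition 3.2 is non-empty and compact, and $O$ has closed graph. Kakutani's theorem then applies to $Q\mapsto\mathcal P(O(Q))$.

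We now describe the stationary model. A *flow* is a vector measure $\sigma$ on $X$ such that, for some $\nu_0\in\mathcal P(S)$ and $\nu_1\in\mathcal P(\Gamma)$,
$$
\int\nabla\phi\cdot d\sigma=\int\phi\,d(\nu_1-\nu_0)\qquad\text{for all }\phi\in C^1(\mathbb R^2).\tag{3.3}
$$
If $\sigma\in L^1$, this extends to Lipschitz $\phi$ by (F2). Beckmann's problem is to minimize, among flows,
$$
J(\sigma)=\mathcal E(\sigma)(X),\qquad\text{where}\quad H(s)=\int_0^s\frac{dr}{g(r)}.
$$

**Definition 3.3.** A *Wardrop equilibrium* is a triple $(\sigma,u,T)$ where $\sigma\in L^1(\Omega,\mathbb R^2)$ is a flow, $u\in\operatorname{Lip}(X,[0,T])$ equals $0$ on $S$ and $T$ on $\Gamma$, and, almost everywhere,
$$
\nabla u=\frac{\sigma}{|\sigma|\,g(|\sigma|)}\ \text{ where }\sigma\ne0,\qquad|\nabla u|\le\frac1{g(0)}\ \text{ where }\sigma=0.\tag{3.4}
$$

Condition (3.4) says that $\nabla u$ is a subgradient at $\sigma$ of the strictly convex function $H(|\cdot|)$.

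## 4. Preliminary study of equilibria

### 4.1. The arrival time

Let $Q_\varepsilon$ be an equilibrium from $S$, with exit time $T_\varepsilon$ and distributions $m_t^\varepsilon$. Let $u_\varepsilon(x)$ be the minimum of $T_\varepsilon$ and the earliest time at which an admissible curve starting in $S$ can reach $x$. The density perceived when the front passes is
$$
\rho_\varepsilon(x)=\int\chi_\varepsilon(|x-y|)\,\eta_\varepsilon(y)\,dm^\varepsilon_{u_\varepsilon(x)}(y).
$$
Define the occupation measure and the flux by
$$
M_\varepsilon=\int_0^{T_\varepsilon}m_t^\varepsilon\,dt,\qquad
\sigma_\varepsilon=\int\!\!\int_0^{T_\varepsilon}\dot\gamma(t)\,\delta_{\gamma(t)}\,dt\,dQ_\varepsilon(\gamma).
$$

**Lemma 4.1.**

(a) The numbers $T_\varepsilon$ and the Lipschitz constants of $u_\varepsilon$ are bounded independently of $\varepsilon$, and $g(\rho_\varepsilon)|\nabla u_\varepsilon|\le1$ a.e.

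(b) For $Q_\varepsilon$-a.e. $\gamma$, one has $u_\varepsilon(\gamma(t))=t$ for all $t\in[0,T_\varepsilon]$. In particular, $|\sigma_\varepsilon|\le g(\rho_\varepsilon)M_\varepsilon$.

*Proof.* The speed $\kappa$ is always admissible, and the geodesic distance of $X$ is comparable to the Euclidean one. This gives the uniform bounds.

Let $x\in\Omega$ with $u_\varepsilon(x)<T_\varepsilon$. From $x$ at time $u_\varepsilon(x)$, one can follow any short segment at speed $g(\rho_\varepsilon(x))-o(1)$, which gives the gradient bound. On $\{u_\varepsilon=T_\varepsilon\}$ the gradient vanishes a.e.

For (b), suppose that $\gamma(t)$ can be reached at a time $t'<t$. By (R2), $\Gamma$ can then be reached at time
$$
t'+\varphi_{Q_\varepsilon}(t',\gamma(t))<t+\varphi_{Q_\varepsilon}(t,\gamma(t))\le T_\varepsilon,
$$
a contradiction. ∎

### 4.2. Compactness

Every sequence $\varepsilon\to0$ has a subsequence along which
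$$
T_\varepsilon\to T,\quad u_\varepsilon\to u,\quad m_t^\varepsilon\to m_t,\quad M_\varepsilon\rightharpoonup M,\quad\sigma_\varepsilon\rightharpoonup\sigma,\tag{4.1}
$$
the second and third convergences being uniform. The function $u$ takes values in $[0,T]$, equals $0$ on $S$ and $T$ on $\Gamma$, and satisfies $|\nabla u|\le1/\kappa$. The measure $\sigma$ satisfies (3.3) with $\nu_0=m_0$ and $\nu_1=m_T$.

By Lemma 4.1(b), $|\sigma|\le g(0)M$ and $u_\#M$ is the Lebesgue measure on $[0,T]$. Since $u$ is Lipschitz, it follows that
$$
M(X)=T,\qquad M(S\cup\Gamma)=|\sigma|(S\cup\Gamma)=0,\qquad|\sigma|(B(x,r))\le Cr.\tag{4.2}
$$

Call $x_0\in\Omega\setminus(S\cup\Gamma)$ *regular* if $u$ is differentiable at $x_0$, $x_0$ is a Lebesgue point of $M^a$ and $\sigma^a$, and $M^s(B(x_0,r))=o(r^2)$. Almost every point of $\Omega\setminus(S\cup\Gamma)$ is regular.

**Proposition 4.2.** One has $M^a=\sigma^a\cdot\nabla u$ at regular points, and $|\sigma^s|\le\kappa M^s$ on $X$.

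*Proof.* Let $\zeta\in C_c^1(\Omega\setminus(S\cup\Gamma))$. Integrating the derivative of $(t-u(x_0))\zeta(\gamma(t))$ along trajectories and passing to the limit gives
$$
\int\zeta\,dM=-\int(u-u(x_0))\,\nabla\zeta\cdot d\sigma.
$$
Take $\zeta=\zeta_0((\cdot-x_0)/r)$ with $\int\zeta_0=1$, divide by $r^2$, and let $r\to0$. An integration by parts gives the first claim.

For the second, fix $N>0$ and $a>0$ with $\chi(a)>0$. Let $P$ be a square of diameter $a\varepsilon$ at distance at least $\varepsilon$ from $\Gamma$, and let $t\le T_\varepsilon$. If $m^\varepsilon_t$ charges $P\cap\{\rho_\varepsilon\le N\}$, then $m^\varepsilon_t(P)\le N\varepsilon/\chi(a)$. Moreover, $t$ then belongs to $u_\varepsilon(P\cap X)$, which has diameter at most $C\varepsilon$. Hence
$$
M_\varepsilon(P\cap\{\rho_\varepsilon\le N\})\le CN\varepsilon^2.
$$
Summing over a grid and using $|\sigma_\varepsilon|\le g(\rho_\varepsilon)M_\varepsilon$, we obtain $|\sigma|\le g(N)M+CN\,dx$ outside $\Gamma$. Take singular parts and let $N\to\infty$. ∎

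### 4.3. A second variation inequality

For the exponential kernel, optimality prevents the actual density on the front from exceeding the perceived one on average. In this subsection $\varepsilon$ is fixed and dropped from the notations of Section 4.1. Set
$$
\Theta(x)=\liminf_{h\searrow0}\frac{m_{u(x)}(B(x,h))}{2h}\in[0,+\infty].
$$

**Proposition 4.3.** Assume that $\chi(r)=\frac12e^{-|r|}$. Let $0\le\psi\in C^1_c(\Omega\setminus(S\cup\Gamma))$ and $\varepsilon<\operatorname{dist}(\operatorname{supp}\psi,\Gamma)$. Then
$$
\int\psi^2|g'(\rho)|\,(\Theta-\rho)\,dM\le2g(0)\,\varepsilon^2\int|\nabla\psi|^2\,dM.
$$

*Proof.* Fix an admissible $\gamma$ as in Lemma 4.1(b). Set $\theta=\psi\circ\gamma$ and $c(t)=k(t,\gamma(t))$. Let $(t_1,t_2)$ be a component of $\{\theta>0\}$, so that $0<t_1<t_2<T$.

On a short interval $[t',t'']$ near $[t_1,t_2]$, the curve $\gamma$ is optimal for reaching the boundary of a small disk punctured at $\gamma(t'')$. By (R3), equations (3.2) hold near $[t_1,t_2]$. Write $\xi_n=\xi\cdot n$ and $\xi_\tau=\xi\cdot\tau$, so that $\dot\tau=\xi_\tau n$.

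*Step 1: second differences of $k$.* For a unit vector $\tau$, let
$$
\Delta_hF(x)=F(x+h\tau)+F(x-h\tau)-2F(x).
$$
Set $\alpha_\pm=(|z\pm h\tau|-|z|)/\varepsilon$. Then $|\alpha_\pm|\le h/\varepsilon$ and $\alpha_++\alpha_-\ge2(h-|z|)_+/\varepsilon$. Taylor's formula gives
$$
\Delta_h\chi_\varepsilon(|z|)\le\chi_\varepsilon(|z|)\Big[e^{h/\varepsilon}\,\frac{\alpha_+^2+\alpha_-^2}{2}-\frac2\varepsilon(h-|z|)_+\Big].\tag{4.3}
$$
Write $k=g\circ E$, where $E(t,x)$ is the averaged density. Convexity of $g$ gives $\Delta_hk\ge g'(E)\Delta_hE$. By (4.3), $k(t,\cdot)$ is therefore semiconvex, uniformly in $t$. Limits of spatial gradients and their convex combinations are thus subgradients, and
$$
R(t,z):=k(t,\gamma(t)+z)-c(t)-\xi(t)\cdot z\ge-C|z|^2.\tag{4.4}
$$

Let $x=\gamma(t)$ with $t\in(t_1,t_2)$, and take $\tau=\tau(t)$. If $\Theta(x)<\infty$, then $m_t$ has no atom at $x$, so $k(t,\cdot)$ is differentiable at $x$, with gradient $\xi(t)$. Set
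$$
Z=\int\Big(n\cdot\frac{x-y}{|x-y|}\Big)^2\chi_\varepsilon(|x-y|)\,\eta_\varepsilon(y)\,dm_t(y).
$$
Since $\int(h-|x-y|)_+\,dm_t(y)=\int_0^hm_t(B(x,r))\,dr$, inequality (4.3) yields
$$
\limsup_{h\searrow0}h^{-2}\Delta_hE\le\varepsilon^{-2}(\rho-Z-\Theta).
$$
By the Cauchy–Schwarz inequality and (3.1),
$$
\xi_n^2\le\varepsilon^{-2}g'(\rho)^2\rho Z\le\varepsilon^{-2}c\,|g'(\rho)|\,Z.
$$
Therefore
$$
\liminf_{h\searrow0}\frac{\Delta_hk}{h^2}\ge\frac{|g'(\rho)|(\Theta-\rho)}{\varepsilon^2}+\frac{\xi_n^2}{c}.\tag{4.5}
$$
If $\Theta(x)=\infty$, the left-hand side is $+\infty$ by (4.3), so (4.5) still holds.

*Step 2: competitors.* Let $P(t)=\exp(-\int_{t_1}^t\xi_n)$ and $\zeta=P^{-1/2}\theta$. For small $h$ of either sign, set $\beta=\gamma+h\zeta\tau+wn$, where $w(t_1)=0$ and
$$
\dot w=\sqrt{k(t,\beta)^2-(h\dot\zeta-w\xi_\tau)^2}-c-h\zeta\xi_\tau.
$$
The right-hand side is Lipschitz in $(h,w)$ near $(0,0)$ and vanishes there. Hence $w$ exists on $[t_1,t_2]$ and $w=O(|h|)$. By construction $|\dot\beta|=k(t,\beta)$, and $\beta$ stays in $\Omega$. Thus $u(\beta(t_2))\le t_2$.

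This forces $w(t_2)\le0$. Otherwise, with $d=w(t_2)/c(t_2)>0$, we would have $\beta(t_2)=\gamma(t_2+d)+O(d^2)$, and so $u(\beta(t_2))\ge t_2+d-O(d^2)>t_2$.

With $R_h(t)=R(t,h\zeta\tau+wn)$, the equation for $w$ reads
$$
\frac{d}{dt}(Pw)=P\Big[R_h-\frac{(h\dot\zeta-w\xi_\tau)^2}{2c}\Big]+O(|h|^3).\tag{4.6}
$$
Integrating gives $\int PR_h\le Ch^2$. With (4.4), this implies $\int|R_h|\le Ch^2$, and then (4.6) gives $w=O(h^2)$. Integrating (4.6) again, for $h$ and $-h$, we obtain
$$
\int_{t_1}^{t_2}P\,\frac{R_h+R_{-h}}{h^2}\,dt\le\int_{t_1}^{t_2}\frac{P\dot\zeta^2}{c}\,dt+O(|h|).\tag{4.7}
$$

*Step 3: conclusion.* For $h>0$ we have $R_h+R_{-h}=\Delta_{h\zeta}k+O(h^2)$. The error is $o(h^2)$ when $\Theta<\infty$, because a semiconvex function is strictly differentiable wherever it is differentiable. By (4.4), Fatou's lemma applies in (4.7), and (4.5) gives
$$
\int_{t_1}^{t_2}\theta^2\Big[\frac{|g'(\rho)|(\Theta-\rho)}{\varepsilon^2}+\frac{\xi_n^2}{c}\Big]dt
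\le\int_{t_1}^{t_2}\frac{(\dot\theta+\theta\xi_n/2)^2}{c}\,dt
\le\int_{t_1}^{t_2}\frac{2\dot\theta^2+\theta^2\xi_n^2/2}{c}\,dt.
$$
Absorb the last term and use $\dot\theta^2/c\le g(0)|\nabla\psi(\gamma)|^2$. Then sum over the components and integrate with respect to $Q$. ∎

## 5. The speed of the front

**Theorem 5.1.** Assume Hypotheses 3.1(a)–(c), and (d) or (e). For every limit (4.1), the pair $(\sigma^a,u)$ satisfies (3.4).

Almost everywhere on $S\cup\Gamma$, both $\sigma^a$ and $\nabla u$ vanish. At a regular point where $\nabla u=0$, Proposition 4.2 gives $M^a=0$, and so $\sigma^a=0$.

We therefore fix a regular point where $\nabla u\ne0$, and choose coordinates in which it is the origin and
$$
\nabla u(0)=e_2/V,\qquad V\ge\kappa.
$$
Set $t_0=u(0)\in(0,T)$ and $s=\sigma^a(0)\cdot e_2=VM^a(0)\ge0$. If $s=0$, then $\sigma^a(0)=0$. It is thus enough to prove that
$$
V\ge g(s),\qquad\text{and, if } s>0,\qquad V=g(s)\ \text{ and }\ |\sigma^a(0)|=s.\tag{5.1}
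$$

### 5.1. Localization

Let $A=3g(0)/\kappa$ and $0<\delta<1/(4A)$. Write $D_a=(-ar,ar)^2$ and $D'=D_{1-A\delta}$. For $r$ small, and then $\varepsilon$ small along the sequence, we have $\eta_\varepsilon=1$ on $D_3\subset\Omega$ and
$$
|V(u_\varepsilon(x)-t_0)-x_2|\le\delta r\qquad\text{on }D_3.\tag{5.2}
$$
We denote by $\omega$ any quantity such that
$$
\limsup_{\delta\to0}\ \limsup_{r\to0}\ \limsup_{\varepsilon\to0}|\omega|=0.
$$
Since the origin is regular, for $a=1+O(\delta)$,
$$
M_\varepsilon(D_a)=4r^2(s/V+\omega),\qquad|\sigma_\varepsilon|(D_a)\ge4r^2(|\sigma^a(0)|+\omega).\tag{5.3}
$$

Let $I=[t_0-r/V,\,t_0+r/V]$. For $t\in I$, define the local front, its length, and its mean stretching by
$$
F_t=\{x\in[-r,r]\times[-2r,2r]:u_\varepsilon(x)=t\},\quad L_t=\mathcal H^1(F_t),\quad\Lambda=\frac V{4r^2}\int_IL_t\,dt.
$$
The coarea formula, Lemma 4.1(a) and (5.2) give
$$
\int_I\int_{F_t}g(\rho_\varepsilon)\,d\mathcal H^1dt\le4r^2(1+\delta).\tag{5.4}
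$$
Notice also that $u_\varepsilon(D')\subset I$, so that $M_\varepsilon=\int_Im_t^\varepsilon\,dt$ on $D'$.

**Lemma 5.2.** For a.e. $t\in I$, the set $F_t$ contains a simple rectifiable arc $\Sigma_t$ joining $\{x_1=-r\}$ to $\{x_1=r\}$, and $m_t^\varepsilon(D'\setminus\Sigma_t)=0$. In particular, $\Lambda\ge1$.

*Proof.* By (5.2), $F_t$ separates the top of the rectangle from its bottom, and it lies in the strip $|x_2-V(t-t_0)|\le\delta r$. When $L_t<\infty$, (F1) provides $\Sigma_t$.

Let $\gamma$ be as in Lemma 4.1(b), with $\gamma(t)\in D'$. Between the times $t\pm3\delta r/V$, it stays within distance $A\delta r$ of $\gamma(t)$, hence in $D_1$. By (5.2), it crosses the strip during this interval, so it meets $\Sigma_t$. Since $u_\varepsilon(\gamma(t'))=t'$, it can only do so at time $t$. ∎

### 5.2. The lower bound

The next estimate says that a wrinkled front sweeps additional area.

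**Lemma 5.3.** One has $V\ge g(s)+\kappa(\Lambda-1)+\omega$. In particular, $V\ge g(s)$.

*Proof.* Since $\chi$ is non-increasing on $\mathbb R_+$, for $x\in F_t$ we have
$$
\rho_\varepsilon(x)\le\bar\rho_t(x_1):=\int_{D_{1+2\delta}}\chi_\varepsilon(x_1-y_1)\,dm_t^\varepsilon(y)+\chi_\varepsilon(\delta r).
$$
Here $\chi_\varepsilon(\delta r)\to0$ as $\varepsilon\to0$, because $\chi$ is monotone and integrable.

The projection of $F_t$ onto $[-r,r]$ is surjective and $1$-Lipschitz. Using this for the non-negative function $g(\rho_\varepsilon)-\kappa$, and then the convexity of $g$, we get
$$
\begin{aligned}
\int_{F_t}g(\rho_\varepsilon)\,d\mathcal H^1&\ge\kappa(L_t-2r)+\int_{-r}^rg(\bar\rho_t)\,dx_1\\
&\ge\kappa(L_t-2r)+2rg(s)+g'(s)\big[m_t^\varepsilon(D_{1+2\delta})+2r\chi_\varepsilon(\delta r)-2rs\big].
\end{aligned}
$$
Integrate over $I$, multiply by $V/(4r^2)$, and use (5.3) and (5.4). ∎

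### 5.3. The upper bound for positive definite kernels

We next bound the room that an arc offers to the agents. The integral in the following lemma is the diversity of order zero of Leinster and Roff [16]. Its comparison with the quadratic energy is an instance of their maximization theorem, and we include a direct proof.

**Lemma 5.4.** Assume that $\widehat\chi\ge0$ and let $\delta>0$. There exists $L_0$ such that, for every simple arc of length $L\ge L_0\varepsilon$ and every finite positive measure $\nu$ on it,
$$
\int\frac{d\nu(x)}{\int\chi_\varepsilon(|x-y|)\,d\nu(y)}\le(1+\delta)L.
$$

*Proof.* Replacing chords by arc length can only decrease the denominator. After rescaling, we may thus assume that $\varepsilon=1$ and that the arc is $[0,L]\subset\mathbb R$.

The function $v=\chi*\nu$ is continuous and positive on $\operatorname{supp}\nu$. Let $\nu'=\nu/v$, and let $N$ be its mass. The form $\langle\mu,\mu'\rangle=\iint\chi(x-y)\,d\mu\,d\mu'$ is positive semidefinite. From $2/(v(x)v(y))\le v(x)^{-2}+v(y)^{-2}$ we get $\langle\nu',\nu'\rangle\le N$.

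Let $\ell$ be the Lebesgue measure on $[-a,L+a]$. The Cauchy–Schwarz inequality gives
$$
\Big(N\int_{-a}^a\chi\Big)^2\le\langle\nu',\ell\rangle^2\le N(L+2a).
$$
Choose $a$ large, and then $L_0$. ∎

*Proof of Theorem 5.1 under (d).* Let $s>0$ and $\vartheta=s|g'(s)|$. Concavity of the flux gives
$$
g(\rho)\le g(s)-\vartheta+\vartheta s/\rho\qquad\text{for all }\rho>0.
$$
Apply Lemma 5.4 to the restriction of $m_t^\varepsilon$ to $D'$, which lies on $\Sigma_t$. This yields
$$
|\sigma_\varepsilon|(D')\le\int_{D'}g(\rho_\varepsilon)\,dM_\varepsilon\le(g(s)-\vartheta)M_\varepsilon(D')+\vartheta s(1+\delta)\int_IL_t\,dt.
$$
By Lemma 5.3, $\Lambda$ stays bounded. Hence (5.3) and Lemma 5.3 give
$$
V\,\frac{|\sigma^a(0)|}{s}-g(s)\le\vartheta(\Lambda-1)+\omega\le\frac\vartheta\kappa\,\big(V-g(s)\big)+\omega.
$$
Since $|\sigma^a(0)|\ge s$, $V\ge g(s)$ and $\vartheta<\kappa$, this proves (5.1). ∎

### 5.4. The upper bound for the exponential kernel

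Here Proposition 4.3 replaces the slope bound. We use it through an elementary inequality.

**Lemma 5.5.** Assume that $\log g$ is convex. Let $s>0$ and $\lambda=s|g'(s)|/g(s)$. For all $\rho\ge0$ and $\Theta>0$,
$$
(1+\lambda)g(\rho)\le g(s)+\lambda s\,\frac{g(\rho)}\Theta+|g'(\rho)|(\Theta-\rho).
$$

*Proof.* By scaling, assume that $s=g(s)=1$. Let $q=-g'$, so that $q(1)=\lambda$. After minimizing in $\Theta$, the claim becomes
$$
\big(\sqrt{\lambda g(\rho)}-\sqrt{q(\rho)}\big)^2\le B(\rho):=1-g(\rho)-(\rho-1)q(\rho).
$$
Since $g$ and $q/g$ are non-increasing, $\lambda g(\rho)$ lies between $q(\rho)$ and $\lambda$. It is thus enough to prove that $G=B-(\sqrt\lambda-\sqrt q)^2$ is non-negative. We have
$$
G(1)=0,\qquad G'(\rho)=\big(\rho-\sqrt{\lambda/q(\rho)}\big)\,g''(\rho).
$$
Moreover, $(\rho^2q)'=-\rho\,(\rho g)''\ge0$. Hence $G'\le0$ on $[0,1]$ and $G'\ge0$ on $[1,\infty)$. ∎

*Proof of Theorem 5.1 under (e).* Let $s>0$. Take $\psi\in C_c^1(D',[0,1])$, independent of $\varepsilon$ and equal to $1$ on $D_{1-2A\delta}$. By Proposition 4.3, $\Theta$ is finite $M_\varepsilon$-a.e. on $\{\psi>0\}$.

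For $x\in\Sigma_t\cap D'$ and small $h$, one has $\mathcal H^1(\Sigma_t\cap B(x,h))\ge2h$. Apply Besicovitch's differentiation theorem. For a.e. $t$, the measure $m_t^\varepsilon$ is, on $\{\psi>0\}$, absolutely continuous with respect to length on $\Sigma_t$, with density at most $\Theta$. In particular $\Theta>0$ $M_\varepsilon$-a.e. on this set, and (5.4) gives
$$
\int\psi^2\,\frac{g(\rho_\varepsilon)}\Theta\,dM_\varepsilon\le4r^2(1+\delta).
$$
Integrate Lemma 5.5 against $\psi^2M_\varepsilon$. By Proposition 4.3, the last term contributes at most $C_\psi\varepsilon^2$. Using $|\sigma_\varepsilon|\le g(\rho_\varepsilon)M_\varepsilon$ and (5.3), we obtain in the limit
$$
(1+\lambda)\,|\sigma^a(0)|\le s\,\frac{g(s)}V+\lambda s.
$$
Since $|\sigma^a(0)|\ge s$ and $V\ge g(s)$, this proves (5.1). ∎

## 6. Convergence to the Wardrop equilibrium

**Theorem 6.1.** Assume Hypotheses 3.1(a)–(c), and (d) or (e).

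(a) There exists a Wardrop equilibrium $(\sigma,u,T)$. Its flow $\sigma$ is the unique minimizer of $J$, its function $u$ is uniquely determined a.e. on $\{\sigma\neq0\}$, and
$$
T=\int_\Omega\frac{|\sigma|}{g(|\sigma|)}\,dx.
$$

(b) For every choice of equilibria $Q_\varepsilon$ from $S$, as $\varepsilon\to0$,
$$
T_\varepsilon\to T,\qquad\sigma_\varepsilon\rightharpoonup\sigma,\qquad\sup_{t\ge0}W_1(m_t^\varepsilon,m_t)\to0.
$$
Here $(m_t)$ is the unique continuous curve in $\mathcal P(X)$ that is constant for $t\ge T$ and satisfies
$$
m_t=|\sigma|\,\mathcal H^1|_{\{u=t\}}\qquad\text{for a.e. }t\in(0,T).\tag{6.1}
$$

Since $H$ has linear growth, the main remaining point is to exclude singular flows, in particular along the walls. The two lemmas below need neither (d) nor (e).

**Lemma 6.2.** Let $\sigma$ be a flow, and let $u\in\operatorname{Lip}(X)$ equal $0$ on $S$ and $T$ on $\Gamma$. Assume that $(\sigma^a,u)$ satisfies (3.4) and that
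$$
T\ge\int\nabla u\cdot\sigma^a\,dx+|\sigma^s|(X)/\kappa.\tag{6.2}
$$
Then equality holds in (6.2), and $\sigma$ minimizes $J$. Moreover, every Wardrop equilibrium has the properties listed in Theorem 6.1(a).

*Proof.* We have $|\nabla u|\le1/\kappa$. By (F2) and (3.3), every flow $\tilde\sigma$ satisfies
$$
T\le\int\nabla u\cdot\tilde\sigma^a\,dx+|\tilde\sigma^s|(X)/\kappa.
$$
This gives equality in (6.2), and also
$$
J(\tilde\sigma)-J(\sigma)\ge\int\big[H(|\tilde\sigma^a|)-H(|\sigma^a|)-\nabla u\cdot(\tilde\sigma^a-\sigma^a)\big]\,dx\ge0.
$$
By strict convexity, every minimizer has absolutely continuous part $\sigma^a$. If $\sigma^s=0$, then $\sigma$ is the only minimizer.

For a Wardrop equilibrium, testing (3.3) with $u$ gives (6.2) and the formula for $T$. If $\tilde u$ is the function of another one, then $\sigma\cdot\nabla(u-\tilde u)=0$ a.e. Testing with $u(u-\tilde u)^2$ gives $\int(u-\tilde u)^2\,\sigma\cdot\nabla u=0$, so $u=\tilde u$ a.e. on $\{\sigma\ne0\}$. ∎

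The next proof compares a minimizer with its translates, in the spirit of [21]. It relies on the divergence of $\int^\infty(1/\kappa-H')$, a condition whose role in problems with linear growth was identified in [4].

**Lemma 6.3.** Let $\sigma$ minimize $J$, with $|\sigma|(S\cup\Gamma)=0$ and $|\sigma|(B(x,r))\le Cr$ for all $x$ and $r$. Then $\sigma^s=0$.

*Proof.* Let $z\in X\setminus(S\cup\Gamma)$. Since $\Omega$ is Lipschitz, there are a ball $B(z,8r_0)$ disjoint from $S\cup\Gamma$ and a ball of directions $B_0$ such that $x+rB_0\subset X$ for all $x\in X\cap B(z,8r_0)$ and all small $r\geq0$.

Take $\zeta\in C_c^\infty(B(z,8r_0),[0,1])$ equal to $1$ on $B(z,4r_0)$. For $h\in rB_0$, set
$$
\Phi_h=\mathrm{id}+\zeta h,\qquad\sigma_h=(\Phi_h)_\#(D\Phi_h\,\sigma).
$$
Each $\sigma_h$ is a flow. Since $H$ is Lipschitz and $H(0)=0$, a change of variables gives $J(\sigma_h)\le J(\sigma)+Cr$.

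Let $\bar\sigma$ be the average of $\sigma_h$ over $h\in rB_0$. It is a flow, so $J(\bar\sigma)\ge J(\sigma)$. By (F3), the average of $\mathcal E(\sigma_h)$ minus $\mathcal E(\bar\sigma)$ is therefore a non-negative measure of mass at most $Cr$.

Let $j_r$ be the uniform probability density on $rB_0$, and set $a=|\sigma^a|*j_r$ and $b=|\sigma^s|*j_r$. On $U=B(z,2r_0)$, each $\sigma_h$ is a translate of $\sigma$. On $U$, the above measure thus has density at least
$$
H(a)+\frac b\kappa-H(a+b)=\int_a^{a+b}\Big(\frac1\kappa-\frac1g\Big)\ge c_0\log\Big(1+\frac b{1+a}\Big),
$$
where $c_0>0$ comes from (3.1).

For $N>0$, the set $U\cap\{b>N(1+a)\}$ consequently has area at most $Cr/\log(1+N)$. The growth assumption gives $b\le C/r$, and hence
$$
|\sigma^s|(B(z,r_0))\le\int_Ub\le\frac C{\log(1+N)}+\int_U\min\{b,N(1+a)\}.
$$
As $r\to0$, we have $b\to0$ a.e. and $a\to|\sigma^a|$ in $L^1$, so the last integral tends to zero. Letting $N\to\infty$ concludes the proof. ∎

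*Proof of Theorem 6.1.* Consider a limit (4.1). By (4.2) and Proposition 4.2,
$$
T=\int\nabla u\cdot\sigma^a\,dx+M^s(X)\ge\int\nabla u\cdot\sigma^a\,dx+|\sigma^s|(X)/\kappa.
$$
By Theorem 5.1 and Lemma 6.2, this is an equality and $\sigma$ minimizes $J$. Lemma 6.3 gives $\sigma^s=0$, and so $M^s=0$. Thus $(\sigma,u,T)$ is a Wardrop equilibrium, and (a) follows from Lemma 6.2.

We also have $M=|\sigma||\nabla u|\,dx$. For continuous $\phi$, Lemma 4.1(b) and the coarea formula give
$$
\int_0^T\!\!\int\phi(t,x)\,dm_t\,dt=\int\phi(u(x),x)\,dM=\int_0^T\!\!\int_{\{u=t\}}\phi(t,x)\,|\sigma|\,d\mathcal H^1dt.
$$
This is (6.1). By (a), the middle term does not depend on the subsequence. Hence neither do $T$, $\sigma$ and $(m_t)$, which proves (b). ∎

**Remark 6.4.** We do not know whether the assumptions on $g$ can be removed, or whether Theorem 6.1 holds in higher dimensions. The upper bounds of Section 5 use that the front is a curve.

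## 7. Examples

### 7.1. Mean field game in a corridor

Let $\Omega=(0,1)^2$, $S=[0,1]\times\{0\}$, $\Gamma=[0,1]\times\{1\}$ and $\eta_\varepsilon=1$. The Wardrop equilibrium is $\sigma=e_2$, $u=x_2/g(1)$, $T=1/g(1)$.

**Proposition 7.1.** Assume Hypotheses 3.1(b), (c), and that $\widehat\chi(\xi)=\int\chi(r)\cos(\xi r)\,dr<0$ for some $\xi$. Then there are equilibria from $S$ such that
$$
\limsup_{\varepsilon\to0}T_\varepsilon\le\frac1{g(1+\widehat\chi(\xi)/2)}<T.
$$

*Proof.* Let $\nu_\varepsilon$ minimize $\iint\chi_\varepsilon(x-y)\,d\nu\,d\nu$ on $\mathcal P([0,1])$, with minimal value $b_\varepsilon$. The first-order condition is $\chi_\varepsilon*\nu_\varepsilon\ge b_\varepsilon$ on $[0,1]$, with equality $\nu_\varepsilon$-a.e.

Set $V=g(b_\varepsilon)$. Let $Q_\varepsilon$ be the law of the curve $t\mapsto(x,\min\{Vt,1\})$, where $x$ has law $\nu_\varepsilon$. On the line $x_2=Vt$ one has $k\le V$, with equality at the agents' positions. These curves are therefore admissible.

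For any admissible $\beta$ starting in $S$, the function $w=\beta_2-Vt$ satisfies $w(0)=0$ and $\dot w\le C_\varepsilon|w|$ on $[0,1/V]$. Hence $w\le0$. Thus $Q_\varepsilon$ is an equilibrium and $T_\varepsilon=1/V$.

Finally, the competitor with density proportional to $1+\cos(\xi x/\varepsilon)$ shows that $\limsup b_\varepsilon\le1+\widehat\chi(\xi)/2$. ∎

Suppose that (b), (c) and the slope bound in (d) hold. Then Theorem 6.1(b) is valid for all $(\Omega,S,\Gamma)$ and all cut-offs $\eta_\varepsilon$ if and only if $\widehat\chi\ge0$.

The simulations of [19] use $\chi(r)=\frac12(1+\cos\pi r)$ on $[-1,1]$. Its transform $\pi^2\sin\xi/(\xi(\pi^2-\xi^2))$ is negative on $(2\pi,3\pi)$, so this kernel falls under Proposition 7.1. Those simulations also use a non-convex $g$, and Theorem 6.1 does not apply to them. We have no counterexample with a point as entrance.

### 7.2. An isoperimetric inequality

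On a segment, the simulations of [19, Section 7.1] show that a crowd may exit sooner from the center than from some points closer to the boundary. The next result excludes this in our limit for a disk. Its proof follows Talenti's level set method [22].

**Corollary 7.2.** Under the assumptions of Theorem 6.1, let $S=\{p\}$, $\Gamma=\partial\Omega$ and $|\Omega|=\pi R^2$. Then
$$
\lim_{\varepsilon\to0}T_\varepsilon\le\int_0^R\frac{dr}{g(1/(2\pi r))},
$$
with equality when $\Omega$ is a disk centered at $p$.

*Proof.* For $0<t<T$, write $|\{u<t\}|=\pi r(t)^2$ and $L(t)=\mathcal H^1(\{u=t\})$. The isoperimetric inequality gives $L\ge2\pi r>0$. By the coarea formula, (3.4), (6.1) and Jensen's inequality, for a.e. $t$,
$$
2\pi r\dot r\ge\int_{\{u=t\}}g(|\sigma|)\,d\mathcal H^1\ge L\,g(1/L)\ge2\pi r\,g\big(1/(2\pi r)\big).
$$
Since $r$ is non-decreasing and at most $R$, integration gives the bound.

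In a disk centered at $p=0$, the flow $\sigma=x/(2\pi|x|^2)$ and the function $u(x)=\int_0^{|x|}dr/g(1/(2\pi r))$ form a Wardrop equilibrium, which gives equality. ∎

### 7.3. Harmonic measure

**Corollary 7.3.** Let $\Omega$ be smooth, $S=\{p\}\subset\Omega$, $\Gamma=\partial\Omega$, $\chi(r)=\frac12e^{-|r|}$, and
$$
g(s)=\kappa+\frac1{\kappa+s},\qquad0<\kappa<\tfrac12.
$$
As $\varepsilon\to0$, the exit distributions $m^\varepsilon_{T_\varepsilon}$ of all equilibria converge to the same measure $\nu_\kappa$. For every harmonic function $h\in C^1(\overline\Omega)$,
$$
\Big|\int h\,d\nu_\kappa-h(p)\Big|\le C_\Omega\,\kappa\log(1/\kappa)\,\|\nabla h\|_\infty.
$$
In particular, $\nu_\kappa$ converges to the harmonic measure of $\Omega$ at $p$ as $\kappa\to0$.

*Proof.* Hypotheses (c) and (e) hold, so Theorem 6.1 applies, with $\nu_\kappa=m_T$. Since $1/g(s)\le\min\{1/\kappa,\kappa+s\}$, Corollary 7.2 gives $T\le C_\Omega\log(1/\kappa)$.

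The identity $s-1/g(s)=\kappa(\kappa+s)/g(s)-\kappa$ gives $|s-1/g(s)|\le\kappa s/g(s)+\kappa$. By (3.4) and the formula for $T$,
$$
\|\sigma-\nabla u\|_{L^1}\le\kappa\,(T+|\Omega|).
$$
Since $u-T\in H_0^1(\Omega)$, we have $\int\nabla h\cdot\nabla u=0$. Therefore, by (3.3),
$$
\int h\,d\nu_\kappa-h(p)=\int\nabla h\cdot(\sigma-\nabla u)\,dx,
$$
and the estimate follows. The last assertion holds because smooth boundary data are dense in $C(\partial\Omega)$. ∎

In the unit disk, the iterated limit of the exit distributions is thus the Poisson kernel $\frac{1-|p|^2}{2\pi|x-p|^2}\,d\mathcal H^1(x)$, for every starting point $p$.
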